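# Fractional rates of convergence in discretized dynamic programming with eventually interior plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the loss of value, at a given initial state, caused by confining the states of a discounted dynamic program to a grid of mesh $\delta$. The shocks take finitely many values and the data are smooth near the optimal plan. The constraints bind only in spells of bounded length, which satisfy regularity, separation and nondegeneracy conditions. Concavity is not required. Averaged over a finite-dimensional family of graded and shifted grids, the loss has exact order $\delta^{2/(1+\kappa)}$, where $\kappa\in[0,1]$ is an explicit density of binding constraints. In the deterministic case the same exponent holds for almost every power grid and most shifts. For a fishery with a fixed harvesting cost and an optimal cycle of period five, we prove that the exponent on uniform grids is $10/9$ for most shifts.

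Keywords: Dynamic programming; discretization; noninterior plans; renewable resources; Diophantine approximation.

## 1 Introduction

In this paper we ask how the accuracy of discretized dynamic programming depends on the time that an optimal plan spends on the boundary of its constraints.

The simplest numerical method for a discounted problem confines the state to a grid of mesh $\delta$. Under Lipschitz assumptions, the standard error bound for methods of this type is $O(\delta)$ (Bertsekas [4], Chow and Tsitsiklis [5]). For smooth, strongly concave problems with interior solutions, Santos and Vigo-Aguiar [10] obtain $O(\delta^2)$ using piecewise affine interpolation.

Increasing returns lead to plans which are not interior: the owner of a renewable resource may let it grow freely for several periods before each harvest. Maroto and Moran [7] call such plans *eventually interior*, and give the bound $O(\delta)$ for them without concavity. Their algorithm finds a cycle of period five in a model of the North Sea herring fishery. The exponent in their bound does not depend on the length of the wait.

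We show that the true exponent does. Suppose that an interior choice is followed by $k$ periods of free growth. Rounding costs about $\delta$ in each of these periods. But the planner can move the interior choice by $\eta$, at a cost $\eta^2$, and so choose among $\eta/\delta$ patterns of rounding errors. One expects a pattern with all $k$ errors below $\eta^2$ when $(\eta/\delta)(\eta^2/\delta)^k\approx1$. The loss should then be
$$\delta^{(2k+2)/(2k+1)}.$$

This heuristic fails for some grids. Our main result (Theorem 6) proves its general form, $\delta^{2/(1+\kappa)}$, on average over graded and shifted grids. It holds in any dimension, with finitely many shock values, under the assumptions of Section 2.2. For almost every grading and most shifts the same exponent holds without averaging. If $\kappa<1$, the computed plan then misses the true one by $\delta^{1/(1+\kappa)+o(1)}$, which is many grid cells when $\kappa>0$. For deterministic problems the one-parameter family of power grids suffices (Section 4).

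In Section 5 we take the growth law and discount factor of the deterministic example in [7], with a fixed harvesting cost. The exponent on uniform grids is $10/9$ for most shifts. A small two-valued shock changes it to $62/61$ on generic graded grids, and a small shock with a bounded density changes it to $1$.

These rates refer to a given initial state. In dimension one a noninterior first choice gives $\kappa=1$, so we do not improve the supremum norm bound of [7].

Several ideas come from elsewhere. The balance between the depth and width of a lattice-free cap is classical; see Bárány and Larman [3]. Moving into the feasible set before rounding is used in integer programming by Neumann, Stein and Sudermann-Merx [9]. Section 4 rests on Kleinbock and Margulis [6], and the role of intersection dimensions in Diophantine exponents is developed by Aka et al. [1]. The contribution here is to identify the exponent for a dynamic program, whose constraint normals are sparse and so not in general position, and to control its infinitely many spells together.

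## 2 Preliminaries

### 2.1 *The optimization problem*

Let $X\subset\mathbb R^n$ be compact, let $z_0,z_1,\dots$ be a Markov chain on a finite set $Z$, and fix $x_0$, $z_0$ and $\beta\in(0,1)$. The feasible choices are
$$\Gamma(x,z)=\{y\in X:\ g_a(x,y,z)\ge0\text{ for all }a\}\ne\emptyset.$$
The finitely many functions $g_a$ and the return $R$ are continuous on $\mathbb R^n\times\mathbb R^n\times Z$.

A *node* is a history $v=(z_0,\dots,z_t)$ of positive probability. We write $z_v$ for its last shock, $v^-$ for its parent, and $w_v=\beta^t\Pr(v)$, so that $\sum_v w_v=(1-\beta)^{-1}$. A plan $\pi=(\pi_v)$ is feasible if $\pi_v\in\Gamma(\pi_{v^-},z_v)$ for all $v$, where $\pi_{v^-}=x_0$ at the root. The problem is
$$V=\max_\pi J(\pi),\qquad J(\pi)=\sum_v w_vR(\pi_{v^-},\pi_v,z_v).$$
We fix an optimal plan $\pi^*$.

For $q=(q_0,\dots,q_d)$ define $\varphi_q$ on $(0,\infty)$ by
$$\varphi_q(1)=0,\qquad \log\varphi_q'(x)=\sum_{i=0}^d q_i(\log x)^i.$$
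The grid with *grading* $q$, *shift* $s\in[0,1)$ and mesh $\delta$ is
$$N=\{0\}\cup\{x>0:\ \varphi_q(x)\in\delta(\mathbb Z+s)\}.$$
The grading $q=0$ gives the uniform grids. The grading $q=(0,\tau)$, $\tau\neq-1$, gives the *power grids*, equally spaced in $x^{1+\tau}$.

Let $V_\delta$ be the maximum of $J$ over feasible plans with values in $N^n$, and put
$$\mathcal E_\delta(q,s)=V-V_\delta.$$
By compactness, $\mathcal E_\delta$ is lower semicontinuous in $(q,s)$. When $\Gamma(x,z)=[0,f(x,z)]$ and $R$ is nonincreasing in $y$, $V_\delta$ is the value computed by the algorithm of [7, Section 4], if states are rounded down and the nets of choices contain the feasible grid points.

### 2.2 *Assumptions*

A constraint *binds* at $v$ if $g_a(\pi^*_{v^-},\pi^*_v,z_v)=0$. A node is *interior* if no constraint binds there. Join each noninterior node other than the root to its parent. We call the connected components *spells*.

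For a finite spell $B$, let $w_B$ be the weight of its earliest node, and put $p=n|B|$. Let $\pi_B\in\mathbb R^p$ list the choices at its nodes, and put $\xi_B=\pi_B^*$. Each constraint binding at a node of $B$ is a function $g(\pi_B)$. Let $L_B\subset\mathbb R^p$ be the span of the gradients of these functions at $\xi_B$, and let $P_B$ be the orthogonal projection onto $L_B$.

The following conditions involve one constant $r>0$.

**Assumption I:** *There is a compact interval $I\subset(0,\infty)$ such that the ball of radius $r$ about each $\pi_v^*$ lies in $X\cap I^n$. On the products of the $r$-balls about $\pi^*_{v^-}$ and $\pi_v^*$, the functions $R(\cdot,\cdot,z_v)$ and $g_a(\cdot,\cdot,z_v)$ are bounded in $C^2$, uniformly in $v$.*

**Assumption II:** *The number $\bar p=\sup_B n|B|$ is finite, and every nonbinding constraint has value at least $r$ along $\pi^*$.*

**Assumption III:** *Each spell $B$ admits a unit vector $\nu_B$ with $\nabla g(\xi_B)\cdot\nu_B\ge r$ for all its binding constraints $g$.*

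**Assumption IV:** *In each spell, any two coordinates of $\xi_B$ differ by at least $r$.*

Assumption II is a uniform version of eventual interiority, and Assumption III is the Mangasarian–Fromovitz condition.

Let $\mathcal K$ be the closure of the set of pairs $(\xi_B,L_B)$, with subspaces identified with their orthogonal projections. It is compact. Write $\mathbb R^S$ for the coordinate subspace with index set $S$, and define
$$\kappa=\max_{(\xi,L)\in\mathcal K}\ \max_{S\ne\emptyset}\frac{\dim(L\cap\mathbb R^S)}{|S|},\qquad \theta=\frac2{1+\kappa}.\tag{1}$$

The last assumption is needed only for lower bounds on the error and for estimates of the plan. It is a global form of quadratic growth and strict complementarity at a single spell.

**Assumption V:** *The maximum in (1) is attained at a spell $B_0$, and for some $c>0$ every feasible plan satisfies*
$$V-J(\pi)\ge c\min\Big\{1,\ |\pi_{B_0}-\xi_{B_0}|^2+\sum_{g\text{ binding in }B_0}g(\pi_{B_0})\Big\}.$$

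**Remark 1** Let $n=1$, with the single constraint $y\le f(x,z)$, and let $f_x$ be bounded away from zero along the plan. Suppose that the root is interior. Then $L_B$ is the hyperplane orthogonal to the vector $\alpha$ which equals $1$ at the earliest node and satisfies $\alpha_v=f_x(\pi^*_{v^-},z_v)\alpha_{v^-}$ at the others. Its entries are bounded away from zero and infinity, so $\dim(L\cap\mathbb R^S)=|S|-1$ throughout $\mathcal K$. Hence
$$\theta=\frac{2\bar p}{2\bar p-1}.$$
If the root is not interior, its constraint has a coordinate vector as normal, and $\theta=1$. In both cases Assumption III follows from I and II, by solving $\nabla g\cdot\nu=1$ successively down the spell and normalizing.

## 3 The rate of convergence

Assumptions I–IV hold in Sections 3 and 4. The grading ranges over a compact cube $\mathcal Q\subset\mathbb R^{d+1}$, and $\delta$ is sufficiently small. Positive constants $c,C$ depend only on the problem and $\mathcal Q$.

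We first recall two facts about a lattice $\Lambda\subset\mathbb R^p$ and its dual $\Lambda^*$. Let $\lambda(\Lambda)$ be the length of a shortest nonzero vector. Then
$$\operatorname{dist}(x,\Lambda)\le p/\lambda(\Lambda^*)\quad\text{for all }x\in\mathbb R^p,\tag{2}$$
$$\lambda(\Lambda)\ge c_p\,\lambda(\Lambda^*)^{p-1}\operatorname{covol}(\Lambda).\tag{3}$$
For (2) see Banaszczyk [2]. For (3), Minkowski's second theorem gives $p$ independent dual vectors of length at most $C_p\operatorname{covol}(\Lambda^*)/\lambda(\Lambda^*)^{p-1}$. Every nonzero vector of $\Lambda$ has a nonzero integer product with one of them.

For a spell $B$ put $D=\operatorname{diag}(\varphi_q'(\xi_{B,i}))$, and define
$$\rho_B(\delta,q)=\sup_{m\in\mathbb Z^p\setminus\{0\}}\min\Big\{\frac{\delta}{|Dm|},\ \frac{\delta^2}{\operatorname{dist}(Dm,L_B)^2}\Big\},\qquad F(\delta,q)=\sum_Bw_B\rho_B(\delta,q).$$
Both quantities increase with $\delta$, and $0<\rho_B\le C\delta$.

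If $P$ is the orthogonal projection onto a subspace $L$ and $0<E\le1$, put $M_E=E^{-1}P+E^{-1/2}P^\perp$. Then
$$|M_E^{-1}u|\ge\max\{E|u|,\ E^{1/2}\operatorname{dist}(u,L)\}.\tag{4}$$

**Lemma 2** *For every shift $s$, $\ \mathcal E_\delta(q,s)\le CF(\delta,q)$.*

**Proof.** Fix a spell, drop its subscript, and put $E=\rho_B$. The dual of the lattice $\delta M_ED^{-1}\mathbb Z^p$ is $\delta^{-1}M_E^{-1}D\mathbb Z^p$. By (4) and the definition of $\rho_B$, its nonzero vectors have length at least $1$.

Let $K$ be a constant to be chosen, let $\mathbf 1=(1,\dots,1)$, and apply $\varphi_q$ coordinatewise. By (2) there is $j\in\mathbb Z^p$ such that
$$u:=D^{-1}\big(\delta(j+s\mathbf 1)-\varphi_q(\xi)\big)=KE\nu+u',\qquad |Pu'|\le pE,\quad |u'|\le p\sqrt E.$$
For small $\delta$ we have $K\sqrt E\le1$, so $|u|\le(p+1)\sqrt E$. The point $\xi+\Delta=\varphi_q^{-1}(\delta(j+s\mathbf 1))$ lies on the grid, and $\Delta=u+O(E)$ with a constant independent of $K$.

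Each binding constraint has its gradient in $L$, and therefore
$$g(\xi+\Delta)\ge rKE-CE,$$
with $C$ independent of $K$. Fix $K\ge C/r$. We obtain in every spell a grid point which satisfies its binding constraints and
$$|\Delta_B|^2+|P_B\Delta_B|\le C\rho_B.\tag{5}$$
All displacements are $O(\sqrt\delta)$. By Assumptions I and II these points form a feasible plan $\pi$.

Let $G_B$ be the gradient of $J$ with respect to $\pi_B$ at $\pi^*$. The children of a node $v$ have total weight $\beta w_v$, so $|G_B|\le Cw_B$. With the other spells fixed, $\xi_B$ is a local maximum subject only to the constraints binding in $B$. Assumption III and the Kuhn–Tucker theorem give $G_B\in L_B$. Taylor's formula now yields
$$V-J(\pi)\le\sum_B\big(|G_B\cdot P_B\Delta_B|+Cw_B|\Delta_B|^2\big),$$
and (5) completes the proof. ■

The next lemma bounds the mean of $\rho_B$. This is what allows us to sum over spells whose number may grow exponentially with time.

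**Lemma 3** *If $d\ge\bar p-1$, then $\int_{\mathcal Q}\rho_B(\delta,q)\,dq\le C\delta^\theta$ for every spell $B$.*

**Proof.** If $\kappa=1$, use $\rho_B\le C\delta$. If $\kappa=0$, then $L_B=\{0\}$ and $\rho_B\le C\delta^2$. Assume that $0<\kappa<1$.

For $(\xi,L)\in\mathcal K$, the restriction of $P^\perp$ to $\mathbb R^S$ has rank at least $k=\lceil(1-\kappa)|S|\rceil$. By compactness its $k$-th largest singular value is at least $c$. Hence, for $0<\eta\le H$,
$$\operatorname{vol}\{u\in\mathbb R^S:\ |u|\le H,\ \operatorname{dist}(u,L)\le\eta\}\le CH^{|S|-k}\eta^k\le C(H^\kappa\eta^{1-\kappa})^{|S|}.\tag{6}$$
The case $|S|=1$ also shows that each coordinate vector is at distance at least $c$ from $L$.

The map $q\mapsto(\log D_{ii})_{i\le p}$ is linear, with a Vandermonde matrix. Since $d+1\ge p$, Assumption IV makes it surjective with a uniformly bounded right inverse. Thus, for $q$ uniform in $\mathcal Q$, the vector $(D_{ii})_{i\in S}$ has a density bounded by $C$ and supported in $[C^{-1},C]^S$.

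If $m$ has support exactly $S$, the density of $Dm$ at $u\in\mathbb R^S$ is therefore at most
$$C\prod_{i\in S}|m_i|^{-1}\,1_{\{|u_i|/C\le|m_i|\le C|u_i|\}}.$$
The sum of these densities over all such $m$ is bounded, because $\sum_{t/C\le j\le Ct}1/j\le1+2\log C$ for every $t>0$. So the expected number of such $m$ with $Dm$ in a given subset of $\mathbb R^S$ is at most $C$ times its volume.

Let $\delta^\theta\le E\le1$. If $\rho_B>E$, some $m\ne0$ satisfies
$$|Dm|<H:=\delta/E,\qquad \operatorname{dist}(Dm,L_B)<\eta:=\delta/\sqrt E.$$
Since $\eta\le\delta^{1-\theta/2}$ is small, the support of $m$ has at least two elements. Moreover,
$$H^\kappa\eta^{1-\kappa}=(\delta^\theta/E)^{(1+\kappa)/2}\le1.$$
Summing (6) over $|S|\ge2$ gives
$$\operatorname{meas}\{q\in\mathcal Q:\rho_B>E\}\le C(\delta^\theta/E)^{1+\kappa}.$$
Integration in $E$ proves the lemma. ■

A small value of $\rho_B$ also prevents the grid from containing unusually good points, except for a few shifts.

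**Lemma 4** *Let $B$ attain the maximum in (1). Suppose that $\rho_B(\gamma,q)\le H\gamma^\theta$ for some $0<\gamma\le1$ and $H\ge1$. Let $0<a\le r$ and $a^2\le b$. The set of shifts for which the grid of mesh $\delta$ contains a point $\xi_B+\Delta$ with $|\Delta|\le a$ and $|P_B\Delta|\le b$ has measure at most*
$$CH^{\bar p}\,\frac\gamma\delta\,\big(a\gamma^{-\theta/2}+b\gamma^{-\theta}\big).$$

**Proof.** Choose $S$ such that $L=L_B\cap\mathbb R^S$ has dimension $\kappa|S|$. Work in $\mathbb R^S$, with $P$ the projection onto $L$, $M=M_{\gamma^\theta}$, and
$$\Lambda=\gamma MD^{-1}\mathbb Z^S.$$
The definition of $\theta$ gives $\det(\gamma M)=1$, so $\operatorname{covol}(\Lambda)\ge c$. Distances to $L$ are at least distances to $L_B$, so (4) gives $\lambda(\Lambda^*)\ge1/H$. By (3),
$$\lambda:=\lambda(\Lambda)\ge cH^{-\bar p}.$$

Given a grid point as in the statement, let $u$ consist of the $S$-coordinates of $D^{-1}(\varphi_q(\xi_B+\Delta)-\varphi_q(\xi_B))$. Then $u=\Delta_S+O(a^2)$. Since $L\subset L_B$, we get $|u|\le Ca$ and $|Pu|\le Cb$. Also
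$$(\gamma/\delta)Mu\in\Lambda+s\ell-\ell_0,\qquad \ell=\gamma MD^{-1}\mathbf 1,$$
where $\ell_0$ does not depend on $s$. Hence
$$\operatorname{dist}(s\ell-\ell_0,\Lambda)\le\varepsilon:=C(\gamma/\delta)(a\gamma^{-\theta/2}+b\gamma^{-\theta}).\tag{7}$$

It suffices to show that (7) holds on a set of shifts of measure at most $4\varepsilon/\lambda$. We may assume that $\varepsilon\le\lambda/4$. Whenever the line $\{s\ell-\ell_0:s\in\mathbb R\}$ meets the $\varepsilon$-ball about a lattice point, it does so in a chord of length at most $2\varepsilon$. It then meets the concentric open ball of radius $\lambda/2$ in a chord of length at least $\lambda/2$. The larger balls are disjoint. Since $\ell\in\Lambda\setminus\{0\}$, the configuration has period one in $s$, and the bound follows. ■

### 3.1 *Eventually interior optimal plans*

We call a grading $q$ *nonresonant* if $F(\delta,q)=O(\delta^{\theta-\varepsilon})$ for every $\varepsilon>0$. A statement holds *for most shifts* if it holds outside a set of shifts whose measure tends to zero with $\delta$.

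**Theorem 5** *Let Assumptions I–IV hold, let $q$ be nonresonant, and let $0<\varepsilon<1$.*

*i) For small $\delta$, $\ \mathcal E_\delta(q,s)\le\delta^{\theta-\varepsilon}$ for all shifts.*

*ii) Under Assumption V, $\ \mathcal E_\delta(q,s)\ge\delta^{\theta+\varepsilon}$ for most shifts.*

*iii) Under Assumption V, if $\kappa<1$, then for most shifts every optimal grid plan satisfies*
$$\delta^{\theta/2+\varepsilon}\le|\pi_{B_0}-\xi_{B_0}|\le\delta^{\theta/2-\varepsilon}.$$

**Proof.** Part i) follows from Lemma 2.

Let $\Delta=\pi_{B_0}-\xi_{B_0}$ for an optimal grid plan. When $\Delta$ is small, each binding constraint satisfies $|\nabla g\cdot\Delta|\le g(\pi_{B_0})+C|\Delta|^2$. These gradients span $L_{B_0}$, so Assumption V gives
$$|\Delta|^2+|P_{B_0}\Delta|\le C\mathcal E_\delta(q,s).\tag{8}$$
Apply Lemma 4 with $\gamma=\delta$ and $a^2=b=C\eta\delta^\theta$, where $0<\eta\le1$. For any grading in $\mathcal Q$ and any $H\ge1$ we obtain
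$$\rho_{B_0}(\delta,q)\le H\delta^\theta\quad\Longrightarrow\quad\operatorname{meas}\{s:\mathcal E_\delta(q,s)\le\eta\delta^\theta\}\le CH^{\bar p}\sqrt\eta.\tag{9}$$
Since $\rho_{B_0}\le F/w_{B_0}$, nonresonance permits $H=\delta^{-\varepsilon'}$ for any $\varepsilon'>0$. Taking $\eta=\delta^\varepsilon$ and $\varepsilon'$ small proves ii).

The upper bound in iii) follows from (8) and i). For the lower bound use (8), i) and Lemma 4 with
$$\gamma=\delta^{1-\varepsilon},\qquad a=\delta^{\theta/2+\varepsilon},\qquad b=\delta^{\theta-\varepsilon'},\qquad H=\delta^{-\varepsilon'}.$$
The exceptional shifts have measure at most
$$C\delta^{-\bar p\varepsilon'}\big(\delta^{\varepsilon\theta/2}+\delta^{\varepsilon(\theta-1)-\varepsilon'}\big).$$
As $\theta>1$, this tends to zero if $\varepsilon'$ is small. ■

The main result now follows.

**Theorem 6** *Let Assumptions I–IV hold and let $d\ge\bar p-1$. Then almost every $q\in\mathbb R^{d+1}$ is nonresonant. For every compact cube $\mathcal Q$ and small $\delta$,*
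$$\int_{\mathcal Q}\sup_s\mathcal E_\delta(q,s)\,dq\le C\delta^{2/(1+\kappa)}.$$
*If Assumption V also holds, then*
$$\int_{\mathcal Q}\int_0^1\mathcal E_\delta(q,s)\,ds\,dq\ge c\,\delta^{2/(1+\kappa)}.$$

**Proof.** Lemma 3 and $\sum_Bw_B\le(1-\beta)^{-1}$ give $\int_{\mathcal Q}F\,dq\le C\delta^\theta$. The upper bound follows from Lemma 2.

By Markov's inequality and the Borel–Cantelli lemma, almost every $q$ satisfies $F(2^{-k},q)\le k^22^{-k\theta}$ for all large $k$. Since $F$ increases with $\delta$, these gradings are nonresonant.

Finally, Lemma 3 gives a constant $H$ such that $\rho_{B_0}\le H\delta^\theta$ on at least half of $\mathcal Q$. Choose a constant $\eta$ for which the right side of (9) is at most $1/2$. Then $\mathcal E_\delta>\eta\delta^\theta$ on at least a quarter of $\mathcal Q\times[0,1)$. ■

## 4 Power grids

In this section we show that a single grading parameter suffices in deterministic problems.

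A continuous function $\psi$ is *$(C,\alpha)$-good* on an interval if, for every subinterval $T$ and every $\eta>0$,
$$\operatorname{meas}\{\tau\in T:|\psi(\tau)|<\eta\}\le C\big(\eta/\sup\nolimits_T|\psi|\big)^\alpha|T|.$$

We use the following theorem of Kleinbock and Margulis [6, Theorem 5.2]. Let $T$ be a bounded open interval, let $\tilde T$ be the concentric interval $3^p$ times as long, and let $h:\tilde T\to GL_p(\mathbb R)$ be continuous. Suppose that for every nonzero exterior product $\omega$ of integer vectors, the maximum norm $\|h(\cdot)\omega\|$ is $(C,\alpha)$-good on $\tilde T$ and has supremum at least $c\in(0,1/p]$ on $T$. Then, for $\eta\le c$,
$$\operatorname{meas}\{\tau\in T:\lambda(h(\tau)\mathbb Z^p)<\eta\}\le C'(\eta/c)^\alpha|T|,\tag{10}$$
where $C'$ depends only on $C$ and $p$.

We also use Nazarov's inequality [8]. For $\psi(\tau)=\sum_{i=0}^ka_ie^{b_i\tau}$ with real $b_i$, and measurable $\Omega\subset T$ of positive measure,
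$$\sup_T|\psi|\le e^{|T|\max|b_i|}\,(C|T|/|\Omega|)^k\sup_\Omega|\psi|,$$
where $C$ is absolute. Thus exponential sums with a bounded number of terms and bounded exponents are uniformly good on a bounded interval. So are maxima of their absolute values.

**Theorem 7** *Let the problem be deterministic and satisfy Assumptions I–IV. Then $q=(0,\tau)$ is nonresonant for almost every $\tau$. Thus Theorem 5 applies to almost every power grid.*

**Proof.** Fix $T$. For $(\xi,L)\in\mathcal K$ put $t=\delta^{-\theta/2}\ge1$, $D(\tau)=\operatorname{diag}(\xi_i^\tau)$ and
$$h(\tau)=\delta^{-1}M_{\delta^\theta}^{-1}D(\tau)=(t^{\kappa-1}P+t^\kappa P^\perp)D(\tau).$$
The coordinates of $h(\tau)\omega$ are exponential sums of the kind just described, so the goodness condition holds uniformly.

We check the lower bound on the supremum. The space $\bigwedge^k\mathbb R^p$ is the orthogonal sum of the spaces $\bigwedge^iL\otimes\bigwedge^{k-i}L^\perp$. On the $i$-th of them, $t^{\kappa-1}P+t^\kappa P^\perp$ acts as multiplication by $t^{\kappa k-i}$. Let $\Pi$ project onto the summands with $i\le\kappa k$. Then
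$$|h(\tau)\omega|\ge|\Pi D(\tau)\omega|.$$

Let $e_S$ be the exterior product of the coordinate vectors indexed by $S$, with $|S|=k$. Extend a basis of $L\cap\mathbb R^S$ to a basis of $\mathbb R^S$. The added vectors have independent projections on $L^\perp$, so $e_S$ has a nonzero component with $i=\dim(L\cap\mathbb R^S)\le\kappa k$. Hence $\Pi e_S\ne0$.

Now let $\omega$ be any decomposable $k$-vector of length one. Order the coordinates by the size of the distinct numbers $\xi_i$, and put a basis of the subspace represented by $\omega$ in echelon form. This shows that
$$D(\tau)\omega/|D(\tau)\omega|\to\pm e_S\qquad(\tau\to+\infty)$$
for some $S$. The analytic function $\Pi D(\tau)\omega$ is therefore not identically zero on $T$. By compactness of the set of triples $(\xi,L,\omega)$, its supremum on $T$ is at least a positive constant. Nonzero integer exterior products have length at least one, so (10) holds uniformly in the spell and in $\delta$.

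If $\lambda(h(\tau)\mathbb Z^p)\ge\eta$ with $\eta\le1$, every $m\ne0$ satisfies
$$\delta^\theta|Dm|\ge\delta\eta/2\qquad\text{or}\qquad\delta^{\theta/2}\operatorname{dist}(Dm,L)\ge\delta\eta/2.$$
Thus $\rho_B\le4\eta^{-2}\delta^\theta$. Take $\delta=2^{-j}$ and $\eta=\delta^\varepsilon$. By (10) and the Borel–Cantelli lemma, for almost every $\tau\in T$ this bound holds on the first $j^2$ spells for all large $j$. The remaining spells have total weight $O(\beta^{j^2})$. By monotonicity, $F=O(\delta^{\theta-2\varepsilon})$. Let $\varepsilon$ run through a sequence tending to zero. ■

## 5 Examples

We take from Example 10 of [7] the data
$$X=[0,1],\qquad f(x)=x+0.53x(1-x),\qquad\beta=0.83,\qquad x_0=0.68.$$
Increasing returns come here from a fixed cost $c_0=0.08$, with unprofitable catches discarded:
$$\Gamma(x,z)=[0,zf(x)],\qquad R(x,y,z)=(zf(x)-y-c_0)^+.$$
Let $z_0=1$, and let the later shocks be i.i.d. in $[1-\sigma,1]$. The Bellman equation, in terms of the available stock $u=zf(x)$, is
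$$U(u)=\max_{0\le y\le u}\{(u-y-c_0)^++W(y)\},\qquad W(y)=\beta\,\mathbb E\,U(zf(y)).$$
Put $\ell(u,y)=U(u)-(u-y-c_0)^+-W(y)\ge0$. Telescoping gives
$$V-J(\pi)=\mathbb E\sum_t\beta^t\ell(u_t,x_{t+1}).\tag{11}$$
Let $y_0\approx0.1327$ be the unique root in $[0,1]$ of
$$\beta^5(f^5)'(y)=1,\tag{12}$$
and put $y_i=f^i(y_0)$.

**Lemma 8** *For all sufficiently small $\sigma\ge0$, the optimal plan harvests down to a fixed level $y^\sigma$ at dates $0,5,10,\dots$, and lets the stock grow freely at the other dates. Here $y^0=y_0$, and $y^\sigma\to y_0$ as $\sigma\to0$. Moreover, for $0\le y\le u$,*
$$\begin{aligned}\ell(u,y)&\ge c(u-y)&&\text{for }u\text{ near }y_1,\dots,y_4,\\ \ell(u,y)&\ge c(y-y^\sigma)^2&&\text{for }u\text{ near }y_5\text{ or }f(x_0),\end{aligned}\tag{13}$$
*on neighbourhoods independent of $\sigma$.*

**Proof.** First let $\sigma=0$. As in Faustmann's rotation formula, put
$$A_k=\max_{0\le y\le1}\frac{\beta^k(f^k(y)-c_0)-y}{1-\beta^k}.$$
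Each maximand is strictly concave. Direct evaluation gives the following values, correct to within $0.001$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| maximizer | .307 | .255 | .209 | .168 | .133 | .104 | .080 | .061 | .046 | .034 |
| $A_k$ | −.147 | .060 | .120 | .141 | .145 | .141 | .132 | .121 | .109 | .097 |

For $k\ge11$, $A_k\le0.92\beta^{11}/(1-\beta^{11})<0.137$. Hence $A_5$ is strictly the largest, and its maximizer is $y_0$.

Let $t_1<t_2<\cdots$ be the dates of positive return on a feasible path. With $k=t_{i+1}-t_i$,
$$\beta^k(f(x_{t_{i+1}})-c_0)-x_{t_i+1}\le(1-\beta^k)A_5.$$
Equality requires $k=5$, $x_{t_i+1}=y_0$, and free growth in between. If $t_i$ is the last date, use instead $-x_{t_i+1}<A_5$. Multiplying by $\beta^{t_i}$ and summing gives
$$J\le\beta^{t_1}\big(f^{t_1+1}(x_0)-c_0+A_5\big).$$
The right side exceeds $0.85$ for $t_1=0$ and is below $0.80$ for $t_1\ge1$. The stated plan attains the bound for $t_1=0$, so it is the unique optimum.

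As $\sigma\to0$, the contraction property gives uniform convergence of the continuous nondecreasing functions $U$ and $W$. By the uniqueness just proved, for small $\sigma$ the maximizers in the Bellman equation are near $u$ when $u$ is near $y_1,\dots,y_4$. They are near $y_0$ when $u$ is near $y_5$ or $f(x_0)$.

In the first case $U(u)=W(u)$. In the second, $U(u)=u-c_0+A$, where $A=\max_{[0.1,0.2]}(W(y)-y)$. Therefore, near $y_i$ for $0\le i\le4$,
$$W(y)=\beta^{5-i}\Big(\mathbb E\big[(z_{5-i}f)\circ\cdots\circ(z_1f)(y)\big]-c_0+A\Big).$$
There $W'\ge c$ and $W''\le-c$. This determines the plan, and proves (13) for $y$ near the maximizer. For the remaining $y$, compactness bounds $\ell$ away from zero. ■

With finitely many shock values, all spells are copies of the first one, and Assumptions I–III hold. Assumption V also holds. Indeed, if $V-J(\pi)$ is small, applying (11) and (13) successively down the first spell bounds $(x_1-y^\sigma)^2$ and each of its slacks by $C(V-J(\pi))$. The other displacements in the spell are bounded by a constant times the sum of $|x_1-y^\sigma|$ and these slacks.

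### 5.1 *Deterministic example*

**Example 9** ***Uniform grids.*** *Let $\sigma=0$ and $0<\varepsilon<1$. For small $\delta$, $\mathcal E_\delta(0,s)\le\delta^{10/9-\varepsilon}$ for all shifts. For most shifts, $\mathcal E_\delta(0,s)\ge\delta^{10/9+\varepsilon}$, and the error in the vector of the first five states lies between $\delta^{5/9+\varepsilon}$ and $\delta^{5/9-\varepsilon}$.*

Here $\bar p=5$ and $y_0<\dots<y_4$, so Assumption IV holds and $\theta=10/9$. By Theorem 5 it suffices to show that $q=0$ is nonresonant. The space $L_B$ is orthogonal to
$$\alpha=\big(1,f'(y_0),(f^2)'(y_0),(f^3)'(y_0),(f^4)'(y_0)\big).$$

The polynomial $(f^i)'$ has degree $2^i-1$. Its coefficients are integral at the prime $83$, and its leading coefficient $\pm2^i(0.53)^{2^i-1}$ is a unit there. Equation (12) reads $(f^5)'(y_0)=(100/83)^5$. Hence any extension of the $83$-adic valuation takes the value $-5/31$ at $y_0$. The ramification index is then divisible by $31$, so $y_0$ has degree $31$ over $\mathbb Q$.

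The entries of $\alpha$ are rational polynomials in $y_0$ of degrees $0,1,3,7,15$. They are therefore linearly independent over $\mathbb Q$.

Schmidt's theorem [11] states that if $1,\alpha_1,\dots,\alpha_k$ are real algebraic numbers, linearly independent over $\mathbb Q$, then $|m_0+\sum m_i\alpha_i|\ge c_\varepsilon|m|^{-k-\varepsilon}$ for every $\varepsilon>0$ and all integer vectors $m\ne0$. Thus
$$\rho_B(\delta,0)\le C_\varepsilon\sup_{H\ge1}\min\{\delta/H,\ \delta^2H^{8+2\varepsilon}\}\le C_\varepsilon\,\delta^{1+1/(9+2\varepsilon)},$$
which proves nonresonance.

Some arithmetic information is indispensable. Lemma 8 persists for $\beta$ near $0.83$, and $y_0$ varies continuously and strictly monotonically with $\beta$. So for a dense set of such $\beta$ we have $f'(y_0)=a/b$ with integers $a>b>0$. By (8), an optimal grid plan satisfies
$$|a(x_1-y_0)-b(x_2-y_1)|\le C\mathcal E_\delta(0,s).$$
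The expression inside the absolute value lies in a translate, independent of $s$, of $\delta(\mathbb Z+(a-b)s)$. Hence $\mathcal E_\delta(0,s)\ge c\delta$ for at least half of the shifts. The exceptional gradings in Theorems 6 and 7 therefore do occur.

### 5.2 *A stochastic example*

**Example 10** ***Small random shocks.*** *Let $\sigma>0$ be sufficiently small. If the shock takes the two values $1-\sigma$ and $1$ with positive probabilities, then Theorems 5 and 6 apply with $d\ge30$ and $\theta=62/61$. If it has a bounded density, then $c\delta\le\mathcal E_\delta(q,s)\le C\delta$ for all $q\in\mathcal Q$, all shifts and small $\delta$.*

In the first case each spell has $1+2+4+8+16=31$ nodes, and only Assumption IV remains to be checked. States of different depths are near different points $y_k$. Writing $z_j=1-\sigma\omega_j$ with $\omega_j\in\{0,1\}$, the state at depth $k\le4$ is
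$$f^k(y^\sigma)-\sigma(f^k)'(y_0)\sum_{j=1}^k\omega_j\frac{y_j}{(f^j)'(y_0)}+o(\sigma).$$
To within $0.001$, the four ratios are $0.139$, $0.150$, $0.168$ and $0.198$. Their subset sums are distinct, so the states are distinct for small $\sigma$.

In the second case we define $V_\delta$ using measurable plans with values in $N$. Rounding the optimal decision rule down keeps the process near the cycle and gives $\ell\le C\delta$ at every date. So (11) gives the upper bound.

Conversely, by (11) and (13), a grid plan either loses a fixed amount, or has $x_1$ near $y^\sigma$ and loses at least $c\,\mathbb E\operatorname{dist}(zf(x_1),N)$. Since the density is bounded, this distance is below $\eta\delta$ with probability at most $C\eta$. Its expectation is therefore at least $c\delta$.

## 6 Concluding remarks

Under Assumptions I–V, the first and second order rates are the two extreme cases of the formula $2/(1+\kappa)$. For a single resource with an interior first choice, the exponent on generic grids depends only on the number of nodes in the largest spell. A planner confined to a grid selects favourable rounding errors. This improves the value, at the price of displacing the plan by many grid cells.

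Equation (12) is the Euler equation of a cycle with one harvest every five periods for any revenue of the harvest with nonzero derivative there. The arithmetic in Example 9 therefore also applies to the cycle found numerically in [7]. We have not proved that this cycle is optimal for the revenue function used there. Nor do our results cover lower bounds for a prescribed shift in Theorem 5, spells with coinciding coordinates, or schemes using higher order interpolation.
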